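# A short proof of joint asymptotic normality for residual-based Hill and intermediate quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oesting and Stupfler (2025) proved that Hill estimators and intermediate order statistics computed from residuals have the same joint Gaussian limit as those computed from the unobserved i.i.d. heavy-tailed errors. They assume second-order regular variation with the usual bias condition, pairwise tail copulas, comparable sample sizes and levels, and a bound on the number of residuals that miss their errors by more than a random tolerance. We give a short proof under the same assumptions. A single deterministic inequality compares residuals with errors: evaluated at one threshold it handles the order statistic, and integrated over thresholds it handles the Hill estimator. The only substantial results we quote are Lyapunov's central limit theorem and the textbook uniform bound for second-order regular variation.

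**MSC 2020 subject classifications:** 62G30, 62G32, 60F05

**Keywords:** Heavy tails, Hill estimator, intermediate order statistics, residuals, tail copula

## 1 Introduction

**Background** In a regression or time series model, the tail of the errors has to be estimated from residuals (McNeil and Frey, 2000). These are in general neither independent nor identically distributed, so the classical theory of the Hill (1975) estimator does not cover them. One line of work deals with specific models, such as autoregressions (Resnick and Stărică, 1997) and ARMA processes (Ling and Peng, 2004). Another requires every residual to be close to its error (Girard et al., 2021; Pere et al., 2023). In that case the two sets of order statistics can be compared term by term.

Oesting and Stupfler (2025) replace uniform closeness by a much weaker condition. Each residual is given a random tolerance, and apart from a mild bound on their maximum, the tolerances need only be small on average. A limited number of residuals may even exceed them. The main result of that paper, its Theorem 3.2, is the joint asymptotic normality of the Hill estimators and intermediate order statistics of several dependent samples of unequal sizes. Its Theorem 3.1 treats the order statistics alone under weaker assumptions.

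**Contribution of the paper** We prove both theorems in full by an elementary argument. It starts from the following observation. Suppose that a residual is within its tolerance but lies on the other side of a threshold from its error. Then, on a logarithmic scale, the threshold lies in a short window around the error, and the length of this window depends on the tolerance alone. For the order statistic, we need the probability that the window contains one given threshold. For the Hill estimator, which integrates over all high thresholds, we need only the length of the window. No tail empirical process is used, and no limit theorem for extreme value estimators is quoted.

The other ingredients have precedents.

- Comparing the empirical survival functions of residuals and errors is the strategy of Oesting and Stupfler (2025). Bounding a difference of indicators by the indicator of a window is a familiar device for residual empirical processes (see Koul, 2002).
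- The reduction of the Hill estimator to sums over a nonrandom threshold goes back at least to Hsing (1991). Stupfler (2019) combined such a reduction with Lyapunov's theorem to obtain joint limits, and Daouia et al. (2026) develop a general derandomization theory for heterogeneous data.
- The covariances of several Hill estimators based on i.i.d. data are in Stupfler (2019) and Daouia et al. (2024).

We prove the versions of these steps that we need.

Section 2 sets out the assumptions. Section 3 states the two theorems and explains the method. Appendix A contains the complete proofs.

## 2 Model setting and assumptions

Let $(\varepsilon_{i,1},\dots,\varepsilon_{i,d})$, $i\ge1$, be independent copies of a random vector $(\varepsilon_1,\dots,\varepsilon_d)$. Write $\overline F_j$ for the survival function of $\varepsilon_j$ and $q_j(\tau)=\inf\{t:\overline F_j(t)\le1-\tau\}$ for its quantile function. In sample $j$, the errors $\varepsilon_{i,j}$, $1\le i\le n_j$, are approximated by residuals $\widehat\varepsilon_{i,j}$. Here $n_j=n_j(n)\to\infty$, and the residuals may depend on $n$.

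With $\widehat\varepsilon_{1:n_j,j}\le\dots\le\widehat\varepsilon_{n_j:n_j,j}$ denoting the ordered residuals, the estimators are

$$
\widehat q_{n,j}(\tau)=\widehat\varepsilon_{n_j-\lfloor n_j(1-\tau)\rfloor:n_j,j}
\qquad\text{and}\qquad
\widehat\gamma_{n,j}(k)=\frac1k\sum_{i=1}^k\log\frac{\widehat\varepsilon_{n_j-i+1:n_j,j}}{\widehat\varepsilon_{n_j-k:n_j,j}} .
$$

The second may be defined arbitrarily when $\widehat\varepsilon_{n_j-k:n_j,j}\le0$. We shall see that the probability of this event tends to 0.

The three conditions below are those of Oesting and Stupfler (2025). The first two concern the errors.

**$\mathcal C_2(\boldsymbol\gamma,\boldsymbol\rho,\mathbf A)$** For each $j$ there are $\gamma_j>0$, $\rho_j\le0$ and a function $A_j$ of constant sign, vanishing at infinity, such that for all $x>0$,

$$
\frac1{A_j(1/\overline F_j(t))}\left(\frac{\overline F_j(tx)}{\overline F_j(t)}-x^{-1/\gamma_j}\right)\longrightarrow\frac{x^{-1/\gamma_j}}{\gamma_j^2}\int_1^xy^{\rho_j/\gamma_j-1}\,dy\qquad\text{as }t\to\infty. \tag{1}
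$$

We do not assume that $\overline F_j$ is continuous. Since (1) says nothing about $A_j$ outside the range of $1/\overline F_j$, we follow the usual convention that $|A_j|$ is regularly varying. This convention plays no role when $\overline F_j$ is continuous.

**$\mathcal J(\mathbf R)$** Each pair $(\varepsilon_j,\varepsilon_\ell)$ has a survival copula $\overline C_{j,\ell}$, that is, a copula with $\mathbb P(\varepsilon_j>x,\varepsilon_\ell>y)=\overline C_{j,\ell}(\overline F_j(x),\overline F_\ell(y))$, such that

$$
R_{j,\ell}(x,y)=\lim_{s\to\infty}s\,\overline C_{j,\ell}(x/s,y/s)\quad\text{exists for all }x,y\ge0 .
$$

Here $R_{j,j}(x,y)=\min(x,y)$. By its definition, each $R_{j,\ell}$ is homogeneous of degree 1.

The third condition concerns a single sample, so we omit the index $j$. Let $\tau_n\uparrow1$ with $k=n(1-\tau_n)\to\infty$, and let $\mu$ be a measure on $(0,\infty)$.

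**$\mathcal H(n,\tau_n,\mu)$** There are positive random variables $C_i=C_i^{(n)}$, $1\le i\le n$, with $C_i$ independent of $\varepsilon_i$ for each $i$, that have the following two properties.

(a) They form a *$\sqrt k$-small array*: $\max_iC_i=o_{\mathbb P}(\sqrt k)$, and $n^{-1}\sum_{i}\mathbb E(C_i\mathbb 1\{C_i\le\delta_n\sqrt k\})\to0$ for every positive nonrandom sequence $\delta_n\to0$.

(b) One has $\int_0^\infty B(x)\,\mu(dx)=o_{\mathbb P}(\sqrt k)$, where

$$
B(x)=\sum_{i=1}^n\mathbb 1\left\{\sqrt k\,|\widehat\varepsilon_i-\varepsilon_i|>C_i\big(xq(\tau_n)+|\varepsilon_i|\big)\right\}.
$$

Two measures will be used: the Dirac mass $\mathrm{Dir}_1$ at 1, and $\mu_{\log}(dx)=x^{-1}\mathbb 1\{x\ge1\}\,dx$.

## 3 Main results

### 3.1 High order statistics of residuals

Order statistics are determined by exceedance counts. Whether or not there are ties,

$$
\widehat q_{n,j}(\tau)\le t\iff\#\{i\le n_j:\widehat\varepsilon_{i,j}>t\}\le n_j(1-\tau). \tag{2}
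$$

To find the limiting distribution function of $\widehat q_{n,j}$ at a given point, it is therefore enough to compare residuals and errors along one nonrandom sequence of thresholds.

**Theorem 3.1** (Intermediate order statistics; Oesting and Stupfler, 2025). *Assume $\mathcal C_2(\boldsymbol\gamma,\boldsymbol\rho,\mathbf A)$ and $\mathcal J(\mathbf R)$. For each $j$, let $\tau_{n,j}\uparrow1$, put $k_j=n_j(1-\tau_{n,j})$, and suppose that:*

- *$n_1/n_j\to b_j\in(0,\infty)$ and $(1-\tau_{n,1})/(1-\tau_{n,j})\to\theta_j\in(0,\infty)$;*
- *$k_j\to\infty$ and $\sqrt{k_j}A_j(n_j/k_j)=O(1)$;*
- *sample $j$ satisfies $\mathcal H(n_j,\tau_{n,j},\mathrm{Dir}_1)$.*

*Then*

$$
\left(\sqrt{k_j}\left\{\frac{\widehat q_{n,j}(\tau_{n,j})}{q_j(\tau_{n,j})}-1\right\}\right)_{1\le j\le d}\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf M),
$$

*where*

$$
\mathbf M_{j,\ell}=\gamma_j\gamma_\ell\frac{\sqrt{b_jb_\ell}}{\max(b_j,b_\ell)}R_{j,\ell}\Big(\sqrt{\theta_\ell/\theta_j},\sqrt{\theta_j/\theta_\ell}\Big).
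$$

### 3.2 Extreme value index estimation

The Hill estimator is an integral of the exceedance count over the thresholds above the order statistic. Integrating the inequality behind Theorem 3.1 thus leads to the main theorem.

**Theorem 3.2** (Hill estimators jointly with order statistics; Oesting and Stupfler, 2025). *Assume $\mathcal C_2(\boldsymbol\gamma,\boldsymbol\rho,\mathbf A)$ and $\mathcal J(\mathbf R)$. For each $j$, let $k_j=k_j(n)$ be integers, and suppose that:*

- *$n_1/n_j\to b_j\in(0,\infty)$ and $k_1/k_j\to c_j\in(0,\infty)$;*
- *$k_j\to\infty$, $k_j/n_j\to0$ and $\sqrt{k_j}A_j(n_j/k_j)\to\lambda_j\in\mathbb R$;*
- *sample $j$ satisfies $\mathcal H(n_j,1-k_j/n_j,\mu_{\log})$.*

*Then*

$$
\left(\sqrt{k_j}\{\widehat\gamma_{n,j}(k_j)-\gamma_j\},\ \sqrt{k_j}\left\{\frac{\widehat q_{n,j}(1-k_j/n_j)}{q_j(1-k_j/n_j)}-1\right\}\right)_{1\le j\le d}\xrightarrow{d}\mathcal N\left(\Big(\frac{\lambda_j}{1-\rho_j},0\Big)_{1\le j\le d},\mathbf V\right).
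$$

*The matrix $\mathbf V$ consists of the $2\times2$ blocks*

$$
\mathbf V_{j,\ell}=\frac{\gamma_j\gamma_\ell\,b_jb_\ell}{\max(b_j,b_\ell)\sqrt{c_jc_\ell}}
\begin{pmatrix}
G(1,1)&\displaystyle\int_0^1G(u,1)\frac{du}u-G(1,1)\\[2mm]
\displaystyle\int_0^1G(1,v)\frac{dv}v-G(1,1)&G(1,1)
\end{pmatrix},
$$

*where $G(u,v)=R_{j,\ell}(uc_\ell/b_\ell,\,vc_j/b_j)$.*

**Remark 3.1** (Why the proof is short). Both theorems rest on inequality (A.3) below, which holds for all thresholds at once. For the Hill estimator we integrate it *before* taking expectations. Each window then contributes its length, so no estimate of the probabilities of narrow windows far in the tail is needed. This step, Lemma A.3(ii), takes two displays and uses only first-order regular variation.

**Remark 3.2** (Comparison with Oesting and Stupfler (2025)). The original approach compares weighted integrals of two empirical survival functions, each rescaled by its own order statistic. It also addresses general weights, which the two theorems do not require and which we leave aside. Here residuals and errors are compared at nonrandom thresholds only, and the random threshold is removed by the monotonicity bound (A.5). The passage from $\mu_{\log}$ to $\mathrm{Dir}_1$, which is Lemma A.9 of that paper, is replaced by the inequality $\mu([1,2])B(2)\le\int B\,d\mu$. This comparison relies on the description in their main text, as we have not seen their supplement.

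## References

Daouia, A., Hachem, J., and Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 26-1727.

Daouia, A., Padoan, S. A., and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli*, 30(2):1287–1312.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Annals of Statistics*, 49(6):3358–3382.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3(5):1163–1174.

Hsing, T. (1991). On tail index estimation using dependent data. *Annals of Statistics*, 19(3):1547–1569.

Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models (second edition)*. Springer, New York.

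Ling, S. and Peng, L. (2004). Hill's estimator for the tail index of an ARMA model. *Journal of Statistical Planning and Inference*, 123(2):279–293.

McNeil, A. J. and Frey, R. (2000). Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. *Journal of Empirical Finance*, 7(3–4):271–300.

Oesting, M. and Stupfler, G. (2025). Residual-based extreme value estimation for heavy tails. Preprint, hal-04705855v2.

Pere, J., Avelin, B., Garino, V., Ilmonen, P., and Viitasaari, L. (2023). On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

Resnick, S. and Stărică, C. (1997). Asymptotic behavior of Hill's estimator for autoregressive data. *Communications in Statistics – Stochastic Models*, 13(4):703–721.

Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. *Extremes*, 22(4):749–769.

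## Appendix A: Proofs

Throughout, we assume the conditions of Theorem 3.1 other than $\mathcal H$, which is invoked explicitly when needed. These conditions also hold in Theorem 3.2, with $\tau_{n,j}=1-k_j/n_j$ and $\theta_j=c_j/b_j$. Inequalities are meant for $n$ large, $K$ denotes a constant that may change from line to line, and $\log x=-\infty$ for $x\le0$.

When working with one sample, we drop the index $j$ and write $p=1-\tau_n$, $k=np$ and $q=q(\tau_n)$. Note that $q\to\infty$. We pass to a logarithmic scale by setting

$$
L_i=\frac1\gamma\log\frac{\varepsilon_i}q,\qquad \widehat L_i=\frac1\gamma\log\frac{\widehat\varepsilon_i}q,\qquad S_n(s)=\frac{\mathbb P(L_1>s)}p,
$$

$$
N(s)=\sum_{i=1}^n\mathbb 1\{L_i>s\},\qquad\widehat N(s)=\sum_{i=1}^n\mathbb 1\{\widehat L_i>s\}.
$$

### A.1 Auxiliary results

We quote one analytic fact. *The convergence in (1) is locally uniform in $x>0$, and for $t$ large its left-hand side is at most $Kx^{-1/(2\gamma)}$ in absolute value for all $x\ge1$.* This is a weak form of Drees' inequality for the function $t\mapsto t^{1/\gamma}\overline F(t)$; see de Haan and Ferreira (2006, Theorems 2.3.9 and B.2.18). The first lemma restates it in our notation.

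**Lemma A.1** (The tail on the logarithmic scale). *One has $S_n(s)=e^{-s}+A(1/p)h_n(s)$, where $|h_n(s)|\le Ke^{-s/2}$ for $s\ge0$ and, locally uniformly on $\mathbb R$,*

$$
h_n(s)\to h(s)=\frac{e^{-s}}\gamma\int_0^se^{\rho v}\,dv .
$$

*In particular, $S_n(0)=1+o(k^{-1/2})$. Moreover, for any positive $\eta_n\to0$,*

$$
\frac{\mathbb P(L_1\in I)}p=\int_Ie^{-s}\,ds+o(k^{-1/2})\quad\text{uniformly over intervals }I\subset[-\eta_n,\eta_n]. \tag{A.1}
$$

*Proof.* With $\overline F(q)$ in place of $p$, the expansion is the quoted fact at $t=q$ and $x=e^{\gamma s}$. Now $\overline F(q)\le p\le\overline F(q-1)$, and the limit in (1) vanishes at $x=1$. Local uniformity therefore gives $p/\overline F(q)=1+o(A(1/\overline F(q)))$, and then $A(1/\overline F(q))\sim A(1/p)$ by regular variation. Replacing $\overline F(q)$ by $p$ thus turns $h_n(s)$ into $(1+o(1))h_n(s)+o(1)e^{-s}$, which has the same properties.

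Since $h(0)=0$ and $A(1/p)=O(k^{-1/2})$, we obtain $S_n(s)=e^{-s}+o(k^{-1/2})$ uniformly in $|s|\le2\eta_n$. Taking differences, and left limits where needed, gives (A.1). ∎

The next two lemmas contain the entire comparison of residuals with errors.

**Lemma A.2** (Crossing inequality). *For $y,z\in\mathbb R$, $t>0$ and $0\le D\le1/2$,*

$$
|\mathbb 1\{z>t\}-\mathbb 1\{y>t\}|\le\mathbb 1\{|z-y|>D(t+|y|)\}+\mathbb 1\{|\log(y/t)|\le3D\}.
$$

*Proof.* Suppose that the left-hand side is 1 and the first term on the right is 0. Then $t$ lies between $y$ and $z$, so $|y-t|\le D(t+|y|)$. This is impossible for $y\le0$. For $y>0$ it gives

$$
|\log(y/t)|\le\log\frac{1+D}{1-D}\le D+\frac D{1-D}\le3D.\qquad∎
$$

**Lemma A.3** (From residuals to errors). *Assume $\mathcal H(n,\tau_n,\mu)$.*

*(i) If $\mu=\mathrm{Dir}_1$ or $\mu=\mu_{\log}$, then $\widehat N(u/\sqrt k)=N(0)-u\sqrt k+o_{\mathbb P}(\sqrt k)$ for each fixed $u\in\mathbb R$.*

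*(ii) If $\mu=\mu_{\log}$, then $\int_0^\infty|\widehat N(s)-N(s)|\,ds=o_{\mathbb P}(\sqrt k)$.*

*Proof.* By (a), we may choose a positive sequence $\delta_n\to0$ such that the event $\Omega_n=\{\max_iC_i\le\delta_n\sqrt k\}$ has probability tending to 1. Put

$$
D_i=\frac{4C_i}{\sqrt k}\,\mathbb 1\{C_i\le\delta_n\sqrt k\}.
$$

Then $D_i$ is independent of $L_i$ and, by (a) again,

$$
0\le D_i\le4\delta_n,\qquad p\sum_{i=1}^n\mathbb E(D_i)=o(\sqrt k). \tag{A.2}
$$

Apply Lemma A.2 with $y=\varepsilon_i$, $z=\widehat\varepsilon_i$, $t=qe^{\gamma s}$ and $D=D_i$, and sum over $i$. On $\Omega_n$ we have $\sqrt kD_i(t+|\varepsilon_i|)\ge C_i(4t+|\varepsilon_i|)$. Hence, on this event and for all $s\in\mathbb R$,

$$
|\widehat N(s)-N(s)|\le B(4e^{\gamma s})+\sum_{i=1}^n\mathbb 1\{|L_i-s|\le3D_i/\gamma\}. \tag{A.3}
$$

(i) Evaluate (A.3) at $s_n=u/\sqrt k$. Since $B$ is nonincreasing, we have for either choice of $\mu$

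$$
B(4e^{\gamma s_n})\le B(2)\le\frac1{\mu([1,2])}\int_0^\infty B\,d\mu=o_{\mathbb P}(\sqrt k).
$$

For the $i$th term of the sum, condition on $D_i$ and use (A.1) with $\eta_n=|s_n|+12\delta_n/\gamma$. As $e^{-s}\le2$ on $[-\eta_n,\eta_n]$, the sum has expectation at most

$$
\frac{12}\gamma\,p\sum_{i=1}^n\mathbb E(D_i)+np\cdot o(k^{-1/2})=o(\sqrt k).
$$

By Markov's inequality, $\widehat N(s_n)=N(s_n)+o_{\mathbb P}(\sqrt k)$.

Finally, $|N(0)-N(s_n)|$ is binomial. By (A.1) its mean is $|u|\sqrt k+o(\sqrt k)$, so its variance is $O(\sqrt k)$. Chebyshev's inequality and the monotonicity of $N$ give $N(s_n)=N(0)-u\sqrt k+o_{\mathbb P}(\sqrt k)$.

(ii) Integrate (A.3) over $s\ge0$. As a function of $s$, the $i$th indicator is that of an interval of length $6D_i/\gamma$, which misses $[0,\infty)$ unless $L_i>-1$. Since also $B(4x)\le B(x)$, we get on $\Omega_n$

$$
\int_0^\infty|\widehat N(s)-N(s)|\,ds\le\frac1\gamma\int_1^\infty B(x)\frac{dx}x+\frac6\gamma\sum_{i=1}^nD_i\mathbb 1\{L_i>-1\}.
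$$

The first term is $o_{\mathbb P}(\sqrt k)$ by (b). So is the second, because independence, $S_n(-1)\to e$ and (A.2) give

$$
\mathbb E\left(\sum_{i=1}^nD_i\mathbb 1\{L_i>-1\}\right)=S_n(-1)\,p\sum_{i=1}^n\mathbb E(D_i)=o(\sqrt k).\qquad∎
$$

The last lemma is a central limit theorem for the errors alone. Restore the index $j$ and define

$$
W_{n,j}=\frac{N_j(0)-k_j}{\sqrt{k_j}},\qquad T_{n,j}=\frac{\int_0^\infty N_j(s)\,ds-k_j}{\sqrt{k_j}},
$$

$$
r_{j,\ell}(s,t)=\frac{\sqrt{b_jb_\ell}}{\max(b_j,b_\ell)}R_{j,\ell}\Big(e^{-s}\sqrt{\theta_\ell/\theta_j},\,e^{-t}\sqrt{\theta_j/\theta_\ell}\Big).
$$

**Lemma A.4** (Sums over a nonrandom threshold). *The vector $(T_{n,j}-\mathbb E(T_{n,j}),W_{n,j})_{1\le j\le d}$ converges in distribution to a centered Gaussian vector $(T_j,W_j)_{1\le j\le d}$. Writing $r=r_{j,\ell}$, its covariances are*

$$
\operatorname{Cov}(W_j,W_\ell)=r(0,0),\qquad\operatorname{Cov}(T_j,W_\ell)=\int_0^\infty r(s,0)\,ds,\qquad\operatorname{Cov}(W_j,T_\ell)=\int_0^\infty r(0,t)\,dt,
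$$

$$
\operatorname{Cov}(T_j,T_\ell)=\operatorname{Cov}(T_j,W_\ell)+\operatorname{Cov}(W_j,T_\ell).
$$

*In particular, $\operatorname{Var}(W_j)=1$ and $\operatorname{Var}(T_j)=2$, so the limit has a continuous distribution function.*

*Proof.* By Lemma A.1, $\mathbb E(W_{n,j})\to0$, so we may center $W_{n,j}$ too. The vector is then a sum over $i$ of independent vectors. Their coordinates are the centered versions of $k_j^{-1/2}\mathbb 1\{i\le n_j\}f(L_{i,j})$, where $f(x)=\max(x,0)$ or $f(x)=\mathbb 1\{x>0\}$.

Since $S_{n,j}(s)\le Ke^{-s/2}$ for $s\ge0$, the first three moments of $f(L_{1,j})$ are $O(p_j)$. The third absolute moments of the summands therefore add up to $O(k_1^{-1/2})\to0$. By Lyapunov's theorem and the Cramér–Wold device, it remains to find the limits of the covariances.

Products of means contribute $O(p_1)\to0$. Apart from these, the four covariances are, in the order listed, $r_n(0,0)$, $\int_0^\infty r_n(s,0)\,ds$, $\int_0^\infty r_n(0,t)\,dt$ and $\int_0^\infty\!\int_0^\infty r_n(s,t)\,ds\,dt$, where

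$$
r_n(s,t)=\frac{\min(n_j,n_\ell)}{\sqrt{k_jk_\ell}}\,\mathbb P(L_{1,j}>s,L_{1,\ell}>t)=\frac{\min(n_j,n_\ell)}{\sqrt{n_jn_\ell}}\,\frac{\overline C_{j,\ell}\big(p_jS_{n,j}(s),\,p_\ell S_{n,\ell}(t)\big)}{\sqrt{p_jp_\ell}}.
$$

A copula is 1-Lipschitz in each argument, so $\mathcal J(\mathbf R)$ and Lemma A.1 give $r_n\to r$ pointwise. Moreover $\overline C_{j,\ell}(u,v)\le\min(u,v)\le\sqrt{uv}$, so $r_n(s,t)\le Ke^{-(s+t)/4}$ for $s,t\ge0$. Dominated convergence lets us replace $r_n$ by $r$.

Finally, homogeneity of $R_{j,\ell}$ gives $r(s+v,t+v)=e^{-v}r(s,t)$. Splitting the quadrant along its diagonal, we find

$$
\int_0^\infty\!\!\int_0^\infty r(s,t)\,ds\,dt=\int_0^\infty r(s,0)\,ds+\int_0^\infty r(0,t)\,dt .
$$

The variances follow from $r_{j,j}(s,t)=e^{-\max(s,t)}$. ∎

### A.2 Proofs of the main results

*Proof of Theorem 3.1.* Put

$$
Q_{n,j}=\frac{\sqrt{k_j}}{\gamma_j}\log\frac{\widehat q_{n,j}(\tau_{n,j})}{q_j(\tau_{n,j})}.
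$$

For fixed $u_j\in\mathbb R$, equivalence (2) and Lemma A.3(i) give

$$
\{Q_{n,j}\le u_j\}=\big\{\widehat N_j(u_j/\sqrt{k_j})\le k_j\big\}=\{W_{n,j}+o_{\mathbb P}(1)\le u_j\}. \tag{A.4}
$$

Since $u_j$ is arbitrary and $W_{n,j}=O_{\mathbb P}(1)$, the event $\{Q_{n,j}=-\infty\}=\{\widehat q_{n,j}(\tau_{n,j})\le0\}$ has probability tending to 0, and we may ignore it. Intersecting the events (A.4) over $j$ and applying Lemma A.4, we obtain $(Q_{n,j})_j\xrightarrow{d}(W_j)_j$. The $j$th coordinate in the theorem is

$$
\sqrt{k_j}\big\{\exp(\gamma_jQ_{n,j}/\sqrt{k_j})-1\big\}=\gamma_jQ_{n,j}+o_{\mathbb P}(1),
$$

and $\gamma_j\gamma_\ell\,r_{j,\ell}(0,0)=\mathbf M_{j,\ell}$. ∎

*Proof of Theorem 3.2.* By Lemma A.1 and dominated convergence,

$$
\mathbb E(T_{n,j})=\sqrt{k_j}A_j(n_j/k_j)\int_0^\infty h_{n,j}(s)\,ds\longrightarrow m_j:=\frac{\lambda_j}{\gamma_j(1-\rho_j)}.
$$

Lemma A.3(i) covers $\mu_{\log}$, so (A.4) still holds. Intersecting these events with the events $\{T_{n,j}\le v_j\}$, $v_j\in\mathbb R$, and arguing as before gives

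$$
(T_{n,j},Q_{n,j})_{1\le j\le d}\xrightarrow{d}(T_j+m_j,W_j)_{1\le j\le d}.
$$

Fix a sample, drop $j$, and let $\widehat s=Q_n/\sqrt k$. This is the $(k+1)$th largest of the $\widehat L_i$, so

$$
\frac{k\,\widehat\gamma_n(k)}\gamma=\sum_{i=1}^n\max(\widehat L_i-\widehat s,0)=\int_{\widehat s}^\infty\widehat N(s)\,ds .
$$

The function $\widehat N$ is nonincreasing, and $\widehat N(s)\le k$ exactly when $s\ge\widehat s$. For $s$ strictly between $0$ and $\widehat s$, the value $\widehat N(s)$ therefore lies between $\widehat N(0)$ and $k$, whatever the sign of $\widehat s$. By Lemma A.3(i) with $u=0$ and Lemma A.4,

$$
\left|\int_0^{\widehat s}\widehat N(s)\,ds-k\widehat s\right|\le|\widehat s|\,|\widehat N(0)-k|=O_{\mathbb P}(k^{-1/2})\,O_{\mathbb P}(k^{1/2})=O_{\mathbb P}(1). \tag{A.5}
$$

Combining this with Lemma A.3(ii) yields

$$
\sqrt k\left(\frac{\widehat\gamma_n(k)}\gamma-1\right)=\frac{\int_0^\infty\widehat N(s)\,ds-k}{\sqrt k}-Q_n+o_{\mathbb P}(1)=T_n-Q_n+o_{\mathbb P}(1).
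$$

The vector in the theorem thus converges in distribution to the Gaussian vector $\big(\gamma_j(T_j-W_j+m_j),\,\gamma_jW_j\big)_{1\le j\le d}$, which has the stated mean. By Lemma A.4, its $(j,\ell)$th covariance block is

$$
\gamma_j\gamma_\ell\begin{pmatrix}
r(0,0)&\int_0^\infty r(s,0)\,ds-r(0,0)\\[1mm]
\int_0^\infty r(0,t)\,dt-r(0,0)&r(0,0)
\end{pmatrix},\qquad r=r_{j,\ell}.
$$

Since $\theta_j=c_j/b_j$, homogeneity of $R_{j,\ell}$ gives

$$
r(s,t)=\frac{b_jb_\ell}{\max(b_j,b_\ell)\sqrt{c_jc_\ell}}\,G(e^{-s},e^{-t}).
$$

The substitutions $u=e^{-s}$ and $v=e^{-t}$ identify the block with $\mathbf V_{j,\ell}$. ∎
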